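# The optimal complexity of finite convergence to sharp minima with inexact stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many noisy gradients are needed to compute an exact minimizer of a convex composite function $f+h$ with weak sharp minima of modulus $\sigma$. Let $\nabla f$ be $L$-Lipschitz with norm at most $B$ on the optimal set, and let the initial distance to that set be at most $R$. Suppose that the gradient estimates have persistent bias at most $\sigma/4$ and second moment at most $G^2$, where $\sigma\le B\le G$ and $LR/\sigma\ge e$. We give a proximal method that returns an exact minimizer, with probability at least $3/4$, after

$$\mathcal O\Big(\frac{G^2B^2}{\sigma^4}\,\ln\Big(1+\frac{\sigma^2}{B^2}\ln\frac{LR}{\sigma}\Big)\Big)$$

gradient and proximal evaluations, in any dimension. For fixed $G/\sigma$ this is doubly logarithmic in $LR/\sigma$. When $B/\sigma$ and $LR/\sigma$ exceed absolute constants and the dimension is large enough, we prove a matching lower bound for all randomized algorithms that query points of $\operatorname{dom}h$.

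*Keywords:* Stochastic proximal gradient, Sharp minima, Finite convergence, Oracle complexity

## 1. Introduction

We study the exact solution of the composite problem

$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x). \tag{1}$$

Here $f$ is convex with $L$-Lipschitz gradient, and $h$ is proper, closed and convex, with a computable proximal operator. The optimal set $X^*$ is nonempty and weakly sharp:

$$F(x)-F^*\ge\sigma\operatorname{dist}_{X^*}(x)\qquad\forall x\in\operatorname{dom}h. \tag{2}$$

The function $f$ is accessed through an oracle. At a point $x\in\operatorname{dom}h$ it returns a vector $g$ such that, conditionally on the past,

$$\|\mathbb E g-\nabla f(x)\|\le\delta\le\sigma/4,\qquad \mathbb E\|g\|^2\le G^2. \tag{3}$$

We are given $x^0\in\operatorname{dom}h$ with $\operatorname{dist}_{X^*}(x^0)\le R$, and a bound $\|\nabla f\|\le B$ on $X^*$. The constants $\sigma,L,R,B,G$ are known. After enlarging them if necessary, we assume $\sigma\le B\le G$ and $LR\ge e\sigma$, and we put

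$$\kappa=G/\sigma,\qquad b=B/\sigma,\qquad K=LR/\sigma .$$

Sharpness has two classical consequences: proximal methods terminate finitely [2, 7], and subgradient methods tolerate small persistent errors [12, 16]. Pătraşcu [15] joined the two. He obtained an $\mathcal O(K)$ termination bound for the Inexact Proximal Gradient Method (IPGM) under deterministic errors below $\sigma/5$, and proposed stochastic proximal algorithms as the next case to study.

With exact gradients, acceleration lowers the count to $\mathcal O(\sqrt K)$; see [17] for restarts under sharpness. With bounded stochastic gradients, geometrically decreasing stepsizes give linear convergence [5, 18]. Exact termination becomes possible at distance about $\sigma/L$ from $X^*$, so this approach costs at best $\mathcal O(\kappa^2\ln K)$ calls. To our knowledge, no dimension-free bound with sublogarithmic dependence on $K$ was available, even for exact gradients. The superlinear subgradient method of [4] is local, uses the optimal value and has a dimension-dependent cost.

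We show that the complexity of the problem is

$$\Theta\Big(\kappa^2b^2\ln\Big(1+\frac{\ln K}{b^2}\Big)\Big). \tag{4}$$

The upper bound (Theorem 5) holds under (2)–(3), with success probability $3/4$. The lower bound (Theorem 8) holds for $b\ge100$, $K\ge e^{15}$ and sufficiently large dimension. Thus the order $\kappa^2\ln K$ is optimal as long as $\ln K\le b^2$. Beyond that point the dependence on $K$ is only $\ln\ln K$, and this dependence is necessary even with exact gradients.

The gain comes from the fact that the kinks of $F$ all belong to $h$. Because of this, $X^*$ is determined by a rough estimate of the optimal gradient. Each step of our method either improves that estimate, which can happen only $\mathcal O(b^2)$ times, or crosses many distance scales at once.

**Notations and preliminaries.** We write $\pi_Y$ for the projection onto a closed convex set $Y$, $d(x)=\operatorname{dist}_{X^*}(x)$, $[a]_+=\max\{a,0\}$, and

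$$\operatorname{prox}_{h,\alpha}(z)=\arg\min_x\; h(x)+\tfrac1{2\alpha}\|x-z\|^2 .$$

The operator $\operatorname{prox}_{h,\alpha}$ is nonexpansive, and $x=\operatorname{prox}_{h,\alpha}(z)$ if and only if $(z-x)/\alpha\in\partial h(x)$. Fix $x^*\in X^*$ and define

$$p^*=\nabla f(x^*),\qquad \varphi(x)=f(x)-f(x^*)-\langle p^*,x-x^*\rangle,\qquad H=F-F^*-\varphi .$$

The function $H$ equals $h+\langle p^*,\cdot\rangle$ up to a constant. Hence

$$\operatorname{prox}_{h,\alpha}(z-\alpha p)=\operatorname{prox}_{H,\alpha}\big(z-\alpha(p-p^*)\big). \tag{5}$$

The method depends on a small number $\varepsilon\le1/512$, which will be fixed as an absolute constant. The letter $C$ denotes absolute constants that do not depend on $\varepsilon$.

## 2. Inexact Proximal Gradient Method with scale search

We begin with two basic facts. The first is classical; see [2].

**Lemma 1.** *(i) The functions $\varphi$ and $H$ are nonnegative and vanish on $X^*$. Moreover, $\nabla f=p^*$ on $X^*$ and $H\ge\sigma d$.*

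*(ii) For all $z,p\in\mathbf R^n$ and $\alpha>0$,*

$$d\big(\operatorname{prox}_{h,\alpha}(z-\alpha p)\big)\le\big[d(z)+\alpha\|p-p^*\|-\alpha\sigma\big]_+ .$$

*Proof.* Convexity gives $\varphi\ge0$, and $-p^*\in\partial h(x^*)$ gives $H\ge0$. Their sum vanishes on $X^*$, so both do, and $\nabla\varphi=0$ there. For $x\in\operatorname{dom}h$ and $0<s<1$, let $x_s=(1-s)\pi_{X^*}(x)+sx$. Then

$$sH(x)\ge H(x_s)\ge\sigma s\,d(x)-\varphi(x_s).$$

Since $\varphi(x_s)=o(s)$, part (i) follows.

Let $x=\operatorname{prox}_{H,\alpha}(w)\notin X^*$. Convexity of $H$ and of $d$ yields

$$\alpha\sigma d(x)\le\langle w-x,\,x-\pi_{X^*}(x)\rangle\le d(x)\,\big(d(w)-d(x)\big).$$

Thus $d(x)\le d(w)-\alpha\sigma$, and (ii) follows from (5). □

Our building block is a short run of IPGM at a length scale $t>0$. Set $N=\lceil9\kappa^2/\varepsilon^2\rceil$ and $\alpha=t/(\sigma N)$. Starting from $x_0=x\in\operatorname{dom}h$, with $g_k$ the oracle answer at $x_k$, compute

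$$x_{k+1}=\operatorname{prox}_{h,\alpha}(x_k-\alpha g_k),\qquad \operatorname{Run}(x,t):=\frac1N\sum_{k=N+1}^{2N}x_k .$$

**Lemma 2.** *Let $y=\operatorname{Run}(x,t)$ and $d_+=[d(x)-3t/4]_+$. Then*

$$\begin{aligned}
(i)\quad&\mathbb E\,[d(y)-d_+]_+^2\le2\varepsilon^2t^2,\\
(ii)\quad&\mathbb E\,\big[\|y-x\|-2d(x)-t/2\big]_+^2\le2\varepsilon^2t^2,\\
(iii)\quad&\mathbb E\,H(y)\le\sigma\,(3d_+^2/t+4\varepsilon^2t).
\end{aligned}$$

*Proof.* Let $\mathbb E_k$ denote expectation given the history before the call at $x_k$. Put

$$e_k=\mathbb E_kg_k-\nabla f(x_k),\qquad w_k=x_k-\alpha(g_k-p^*-e_k).$$

The vector $g_k-p^*-e_k$ has conditional mean $\nabla\varphi(x_k)$ and second moment at most $9G^2$. By (5), $x_{k+1}=\operatorname{prox}_{H,\alpha}(w_k-\alpha e_k)$. Note also that $9N\alpha^2G^2\le\varepsilon^2t^2$.

For a nonempty closed convex $Y\subseteq X^*$ and $r\ge0$, let $V_r=[\operatorname{dist}_Y-r]_+^2$. This is the squared distance to a convex set, so its gradient is $2$-Lipschitz. The gradient at $x_k$ is a nonnegative multiple of $x_k-\pi_Y(x_k)$, whose inner product with $\nabla\varphi(x_k)$ is nonnegative. Therefore

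$$\mathbb E_kV_r(w_k)\le V_r(x_k)+\varepsilon^2t^2/N .$$

We use two choices:

- $Y=X^*$ and $r_k=[d(x)-3k\alpha\sigma/4]_+$;
- $Y=\{\pi_{X^*}(x)\}$ and $r_k=d(x)+k\alpha\sigma/4$.

In both cases $V_{r_{k+1}}(x_{k+1})\le V_{r_k}(w_k)$. For the first choice this follows from Lemma 1(ii). For the second it holds because $\operatorname{prox}_{H,\alpha}$ is nonexpansive and fixes the points of $X^*$. Consequently,

$$\mathbb E\,V_{r_k}(x_k)\le k\varepsilon^2t^2/N. \tag{6}$$

For $N\le k\le2N$, the first choice has $r_k\le d_+$ and the second has $r_k\le d(x)+t/2$. Averaging (6) and using the convexity of $V_r$ gives (i) and (ii).

For (iii), write $d_k=d(x_k)$. If $x'=\operatorname{prox}_{H,\alpha}(v)$ and $u\in X^*$, then $\|x'-u\|^2\le\|v-u\|^2-2\alpha H(x')$. Taking $u=\pi_{X^*}(x_k)$, we get

$$\mathbb E_k\big[d_{k+1}^2+2\alpha H(x_{k+1})\big]\le d_k^2+2\alpha\delta d_k+\varepsilon^2t^2/N .$$

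Sum over $N\le k<2N$. Use $\delta d_k\le H(x_k)/4$ for $k>N$, and $2\alpha\delta d_N\le d_N^2+\varepsilon^2t^2$. By convexity of $H$ and (6),

$$\frac{3t}{2\sigma}\,\mathbb EH(y)\le2\,\mathbb Ed_N^2+2\varepsilon^2t^2\le4d_+^2+6\varepsilon^2t^2 .\qquad\square$$

A run also compares $d(x)$ with $t$. Let $\operatorname{Test}(x,t)$ answer *far* if $\|\operatorname{Run}(x,t)-x\|>5t/8$, and *near* otherwise. We call the answer *wrong* if it is *near* while $d(x)\ge3t/4$, or *far* while $d(x)\le t/32$. Lemma 2(i)–(ii) and Markov's inequality give

$$\mathbb P\big(\operatorname{Test}(x,t)\text{ is wrong}\big)\le512\varepsilon^2\le\varepsilon. \tag{7}$$

The order of magnitude of $d(x)$ can then be found by noisy bisection, a standard tool [6, 9].

**Lemma 3.** *Let $J\ge1$ be an integer, and put $t_j=32^{1-j}t$ for $j\in\mathbf Z$. There is a procedure $\operatorname{Search}(x,t)$ that makes $\mathcal O(\ln(J+1))$ tests and returns $i\in\{0,\dots,J\}$. If $d(x)<t_0$, then with probability at least $1-20\varepsilon$,*

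$$d(x)<t_{i-1},\qquad\text{and}\qquad d(x)\ge t_{i+2}\ \text{ if }\ i\le J-2. \tag{8}$$

*Proof.* Give weight one to each index in $\{0,\dots,J\}$ and perform $S=\lceil14\ln(J+1)\rceil$ rounds. In each round take a weighted median $j$ and test the scales $t_{j-1}$ and $t_{j+1}$. By convention, index $-1$ answers *near* and index $J+1$ answers *far*.

- If the first answer is *far*, halve the weights of the indices $\ge j$.
- Otherwise, if the second answer is *near*, halve the weights of the indices $\le j$.
- Otherwise, record $j$.

Return a median of the records, or $0$ if there are none.

Let $i^*$ be the largest index in $\{0,\dots,J\}$ with $d(x)<t_{i^*}$. A round without wrong answers leaves the weight of $i^*$ unchanged, and it can record $j$ only if $|j-i^*|\le1$. By (7), with probability at least $1-20\varepsilon$ at most $S/10$ rounds contain a wrong answer. Suppose this is so.

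Each halving multiplies the total weight by at most $3/4$. The number $S'$ of halvings therefore satisfies $(3/4)^{S'}(J+1)\ge2^{-S/10}$, whence $S'\le S/2$. So there are at least $S/2$ records, and all but at most $S/10$ of them are within one of $i^*$. It follows that $|i-i^*|\le1$, which implies (8). □

A *state* is a triple $s=(z,t,p)$ consisting of a point, a length scale and an estimate of $p^*$. Fix

$$m=\lceil\ln K/b^2\rceil,\qquad J=m+4,\qquad\theta=2^{-19}\sigma,\qquad\rho=2^{-18}\sigma/L .$$

**Algorithm 1:** $\operatorname{Step}(z,t,p)$

1. Compute $u=\operatorname{Run}(z,t)$. If $\|u-z\|>3t$, abort.
2. If $\ln K\le b^2$, return $(u,t/2,p)$.
3. Set $\lambda=t/\sigma$, $x=\operatorname{prox}_{h,\lambda}(u-\lambda p)$ and $p'=p+(x-u)/\lambda$. If $\|x-u\|>t$, return $(u,t/2,p')$.
4. Compute $i=\operatorname{Search}(x,t)$. If $i\ge J-1$, return $(x,32^{-m}t,p')$.
5. Set $\tau=2t_{i-1}$ and $y=\operatorname{Run}(x,\tau)$. If $\|y-x\|>3\tau$, abort. Otherwise return $\big(y,\,2^{-12}\tau,\,p'+\theta(x-y)/\tau\big)$.

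Progress is measured by the potential

$$\Phi(z,t,p)=\begin{cases}\log_2(t/\rho),&\ln K\le b^2,\\[2pt] \|p-p^*\|^2/\theta^2+\frac2m\log_{32}(t/\rho),&\ln K>b^2.\end{cases}$$

A state is *good* if $d(z)\le t/32$, and *lost* if $d(z)\ge2^{14}t$. A call $\operatorname{Step}(s)$ is *successful* if it returns a good state $s^+$ with $\Phi(s^+)\le\Phi(s)-1$. Its *damage* is $[\Phi(s^+)-\Phi(s)]_+$ if it returns a state that is not lost, and zero otherwise.

**Lemma 4.** *Consider a call $\operatorname{Step}(z,t,p)$.*

*(i) Any returned state $(z^+,t^+,p^+)$ satisfies $t^+\le t/2$ and $\|z^+-z\|\le2^{13}t$. In particular, a lost state produces only lost states.*

*(ii) The expected damage is at most $C$.*

*(iii) If $d(z)<3t/4$, the call is successful with probability at least $1-C\varepsilon$, and its expected damage is at most $C\varepsilon$.*

*Proof.* Since $\tau\le2t_{-1}=2^{11}t$, we have $t^+\le t/2$ and $\|z^+-z\|\le4t+3\tau\le2^{13}t$. If the input is lost, then $d(z^+)\ge2^{13}t\ge2^{14}t^+$. This proves (i).

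If $\ln K\le b^2$, every returned state lowers $\Phi$ by one, and the other claims follow from Lemma 2(i)–(ii). Assume from now on that $\ln K>b^2$.

The optimality condition in line 3 gives $-p'\in\partial h(x)$, that is, $p^*-p'\in\partial H(x)$. By Lemma 1,

$$\langle p^*-p',x-v\rangle\ge\sigma d(x)-H(v)\qquad\forall v\in\operatorname{dom}h. \tag{9}$$

Expanding $p^*-p=(p^*-p')+(x-u)/\lambda$ and using (9) with $v=u$, we obtain

$$\|p'-p^*\|^2\le\|p-p^*\|^2-\frac{\sigma^2\|x-u\|^2}{t^2}+\frac{2\sigma H(u)}t. \tag{10}$$

If line 5 returns a state, then (9) with $v=y$ gives

$$\|p^+-p^*\|^2\le\|p'-p^*\|^2-\frac{2\theta\sigma d(x)}\tau+\frac{2\theta H(y)}\tau+9\theta^2. \tag{11}$$

Set $Z_1=2\sigma H(u)/(\theta^2t)$ and $Z_2=2H(y)/(\theta\tau)$, with $Z_2=0$ if line 5 is not reached. Let $A$ be the event that line 5 is reached with $d(x)<7\tau$. If that line returns a state that is not lost, then $d(y)<4\tau$ and $\|y-x\|\le3\tau$, so $A$ occurs. Hence

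$$\text{damage}\le Z_1+(9+Z_2)\mathbf 1_A. \tag{12}$$

The event $A$ is determined before the last run. On $A$, Lemma 2(iii) bounds the conditional mean of $Z_2$ by $C$. The same lemma gives $\mathbb EZ_1\le C$ unless the input is lost, and in that case the damage is zero. This proves (ii).

Now let $d(z)<3t/4$. Then $\mathbb EZ_1\le C\varepsilon^2$. Let $A_0$ be the event that line 1 does not abort, that $d(u)\le t/64$, and that (8) holds if Search is called. When $d(u)\le t/64$ and Search is called, we have $d(x)\le2t<t_0$. Lemmas 2 and 3 therefore give $\mathbb P(A_0)\ge1-C\varepsilon$. On $A_0$ there are three cases.

- Line 3 returns. The new state is good, and (10) lowers $\Phi$ by at least $\sigma^2/\theta^2-Z_1$.
- Line 4 returns. Then $d(x)<t_{J-2}=t^+/32$, so the new state is good. The logarithmic term drops by $2$, so by (10) $\Phi$ drops by at least $2-Z_1$.
- Line 5 is reached. Then $2^{-16}\tau\le d(x)\le\tau/2$. By Lemma 2, a good state is returned with conditional probability at least $1-C\varepsilon^2$, and the conditional mean of $Z_2$ is at most $C\varepsilon^2$. Since $2\theta\sigma d(x)/\tau\ge16\theta^2$, inequalities (10)–(11) lower $\Phi$ by at least $7-Z_1-Z_2$.

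In every case, a returned state satisfies $\Phi(s^+)-\Phi(s)\le-2+Z_1+Z_2$. Markov's inequality gives the probability of success. On $A_0$ the damage is at most $Z_1+Z_2$, which contributes $C\varepsilon^2$ to its mean. The event $A_0$ is also determined before the last run, so by (12) its complement contributes at most $\mathbb EZ_1+C\,\mathbb P(A_0^c)\le C\varepsilon$. □

Errors occur with constant probability, so some of them must be undone. We keep the states on a stack and backtrack, following the idea of Feige, Raghavan, Peleg and Upfal [6]. Let $\bar\Phi$ be the value of $\Phi(x^0,32R,0)$ with $\|p^*\|$ replaced by $B$.

**Algorithm 2:** IPGM with scale search

1. Start a stack with the root state $(x^0,32R,0)$.
2. Repeat $T=\lceil2\bar\Phi\rceil$ times, with $(z,t,p)$ the top state:
   - If $\operatorname{Test}(z,t)$ answers *far*, remove the top state, unless it is the root.
   - Otherwise call $\operatorname{Step}(z,t,p)$ and push the result, unless the call aborts.
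3. Let $z$ be the point of the top state. Average $N$ oracle answers at $z$ to obtain $\bar g$, and return $\operatorname{prox}_{h,1/(4L)}\big(z-\bar g/(4L)\big)$.

**Theorem 5.** *Assume (2) and (3), with $1\le b\le\kappa$ and $K\ge e$. For a sufficiently small absolute constant $\varepsilon$, Algorithm 2 returns a point of $X^*$ with probability at least $3/4$. It always uses*

$$\mathcal O\Big(\kappa^2b^2\ln\Big(1+\frac{\ln K}{b^2}\Big)\Big)$$

*oracle calls and proximal evaluations.*

*Proof.* We have $32R/\rho=2^{23}K$. If $\ln K\le b^2$, then $T=\mathcal O(\ln K)$ and each iteration costs $\mathcal O(\kappa^2)$. Otherwise $T=\mathcal O(b^2)$ and each iteration costs $\mathcal O(\kappa^2\ln(m+1))$. Both cases give the stated bound.

Label each pushed state as successful or unsuccessful according to the call that created it. Let $W$ be the number of successful states on the stack minus the number of unsuccessful ones. The root has no label. Call an iteration *bad* if it does not increase $W$. Conditionally on the past, consider the top state $(z,t,p)$.

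- If $d(z)\le t/32$, Step is called with probability at least $1-\varepsilon$, and Lemma 4(iii) applies.
- If $t/32<d(z)<3t/4$, the top state is not good. It is therefore not the root, and it is unsuccessful. Removing it increases $W$. If Step is called instead, Lemma 4(iii) applies.
- If $d(z)\ge3t/4$, the top state is again unsuccessful, and it is removed with probability at least $1-\varepsilon$. Otherwise Lemma 4(ii) applies.

Thus every iteration is bad with probability at most $C\varepsilon$ and has expected damage at most $C\varepsilon$. Let $U$ be the number of bad iterations and $Z$ the total damage. By Markov's inequality, with probability at least $1-C\varepsilon$,

$$2U+Z\le T/2. \tag{13}$$

Assume (13). Since $W$ changes by at most one per iteration, the final stack contains at least $T-2U>0$ successful states. Let $\hat s=(\hat z,\hat t,\hat p)$ be the highest of them. It is good, so by Lemma 4(i) no state below it is lost. Every increase of $\Phi$ along the stack up to $\hat s$ is therefore counted in $Z$, and

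$$\Phi(\hat s)\le\bar\Phi-(T-2U)+Z\le0 .$$

Hence $\hat t\le\rho$. Summing the displacements in Lemma 4(i), the top point $z$ satisfies

$$d(z)\le d(\hat z)+2^{14}\hat t\le2^{15}\rho=\frac\sigma{8L}.$$

The centered errors in $\bar g$ are martingale differences, so their average has second moment at most $G^2/N$. Its norm exceeds $\sigma/8$ with probability at most $8\varepsilon^2$. Outside this event,

$$\|\bar g-p^*\|\le\delta+L\,d(z)+\sigma/8\le\sigma/2,$$

and Lemma 1(ii) with $\alpha=1/(4L)$ places the output in $X^*$. The total failure probability is at most $C\varepsilon$, which is below $1/4$ for small $\varepsilon$. □

**Remark 6.** *For sharp nonsmooth functions accessed only through subgradients, linear convergence is optimal [11]. Theorem 5 avoids that barrier through (9), which uses the proximal operator of the term responsible for sharpness. Inequality (11) is a perceptron-type argument [13]. Bisection over the logarithm of a stepsize was used by Carmon and Hinder [3] to adapt to an unknown initial distance; here it serves to skip scales. The constants in Algorithm 2 are large and have not been optimized. Also, the theorem needs the moment bound in (3), and it does not improve on the deterministic bounds $\mathcal O(K)$ and $\mathcal O(\sqrt K)$ when $G$ is as large as $LR$.*

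## 3. Lower complexity bound

An algorithm may now be randomized, know $h$ completely and perform arbitrary computations. Only its oracle calls, made at points of $\operatorname{dom}h$, are counted. By rescaling we take $\sigma=R=1$ and $x^0=0$.

The hard instances consist of $D$ nested levels, each of which hides one of $J$ length scales. We slow down their discovery by revealing new gradient information only with small probability, as in [1]. A noisy search also underlies the logarithmic lower bound of [8] for finding points with small gradient.

Fix positive integers $D,J,Q$ and set

$$\Gamma=400J,\qquad r_{l,j}=\Gamma^{-(l-1)J-j}\qquad(1\le l\le D,\ 1\le j\le J).$$

The variable $x$ has blocks $x_l=(s_l,z_l)\in\mathbf R\times\mathbf R^{JQ}$. Let $e_{j,a}$ be the coordinate vectors of $\mathbf R^{JQ}$, and let $\Delta_l$ be the simplex whose vertices are $0$ and the points $r_{l,j}(1,e_{j,a})$. Define

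$$h(x)=2\sum_{l=1}^Ds_l\quad\text{on }\Delta_1\times\dots\times\Delta_D,\qquad h=+\infty\quad\text{elsewhere}.$$

The unknown parameters are the pairs $c_l=(j_l,a_l)$. Write $r_l=r_{l,j_l}$ and $\zeta_l=\langle z_l,e_{c_l}\rangle$, and let $x^*$ have blocks $r_l(1,e_{c_l})$.

We need two smooth ingredients. The first is a smoothed maximum. For $v\in\mathbf R^4$ let

$$M_\tau(v)=\frac\tau2+\max\Big\{\langle\mu,v\rangle-\frac\tau2\|\mu\|^2:\ \mu\ge0,\ \sum_i\mu_i=1\Big\}.$$

This function is convex and nondecreasing, and $\max v\le M_\tau(v)\le\max v+\tau/2$. Its gradient is the maximizer $\mu$, the projection of $v/\tau$ onto the unit simplex, and is $1/\tau$-Lipschitz. An entry at least $\tau$ below the largest one has weight zero, so it can be deleted without changing the value or the other weights. If only one entry remains, $M_\tau(v)$ equals that entry.

For the second ingredient, let $\omega(s)$ equal $0$ for $s\le1/2$, $(s-1/2)^2/2$ for $1/2\le s\le3/2$, and $s-1$ for $s\ge3/2$. With $v_{l,i}=40Jr_{l,i}$, set

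$$\Lambda_{l,j}(s)=\frac1J\Big(\sum_{i<j}v_{l,i}\,\omega(s/v_{l,i})+\sum_{i=j}^J(s-v_{l,i})\Big),\qquad1\le j\le J+1 .$$

These functions are convex, with derivatives in $[0,1]$. For $j\le J$,

$$\begin{aligned}
&\Lambda_{l,j}(s)\le s-40r_{l,j}&&\text{if }s\ge0,\\
&\Lambda_{l,j}(s)=\Lambda_{l,J+1}(s)\ge0&&\text{if }s\ge60Jr_{l,j}.
\end{aligned} \tag{14}$$

Now define $f=\psi_1$, where $\psi_{D+1}=0$ and

$$\psi_l=M_{r_l/2}\Big(\psi_{l+1}-4\zeta_l-15r_l,\ \ -8\zeta_l-12r_l,\ \ -40s_l,\ \ \Lambda_{l,j_l}(s_l)\Big). \tag{15}$$

Let $f^l$ be obtained from the same recursion with $\psi_l$ replaced by zero. It depends only on $c_1,\dots,c_{l-1}$.

We say that $x$ *reaches level $l$* if $\zeta_l>r_l/2$. Let $l(x)$ be the first level not reached by $x$, or $D+1$ if all levels are reached. Finally, define the windows $I_{l,j}=(r_{l,j}/4,\ 60Jr_{l,j})$. For fixed $l$ they are pairwise disjoint.

**Lemma 7.** *(i) The function $f$ is convex, $\|\nabla f\|\le40\sqrt D$, and $\nabla f$ is Lipschitz with constant at most $e^{15DJ^2}$.*

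*(ii) We have $\|x^*\|\le1$, and $F(x)-F(x^*)\ge\|x-x^*\|$ for all $x$.*

*(iii) Let $x\in\operatorname{dom}h$ and $l=l(x)\le D$. Then $\nabla f(x)$ is determined by $x$ and $c_1,\dots,c_l$. If $s_l\notin I_{l,j_l}$, it is determined by $x$, by $c_1,\dots,c_{l-1}$, and by whether $s_l$ lies below or above that window.*

*(iv) For the same $x$ and $l$, $\|\nabla f(x)-\nabla f^l(x)\|\le50$.*

*Proof.* (i) Convexity follows from (15). If $\mu_l$ is the weight vector there, then

$$\nabla\psi_l=A_l\mu_l+\mu_{l,1}\nabla\psi_{l+1}. \tag{16}$$

The four columns of $A_l=A_l(x)$ are supported in block $l$ and have norms at most $4,8,40,1$. Thus $\|A_l\|\le41$, and every block of every $\nabla\psi_l$ has norm at most $40$.

The Jacobian of the four arguments in (15) has squared Frobenius norm at most $1681D$, and $\Lambda_{l,j_l}'$ is $1/r_l$-Lipschitz. The Lipschitz constants $L_l$ of $\nabla\psi_l$ therefore satisfy $L_l\le L_{l+1}+3363D/r_l$. This gives $L_1\le4000D\,\Gamma^{DJ}\le e^{15DJ^2}$.

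(ii) On $\operatorname{dom}h$ we have $0\le\zeta_l\le r_l$ and $\zeta_l\le s_l\le r_{l,1}$. Backward induction in (15) gives $-20r_l\le\psi_l\le r_{l,1}+r_l/4$. In particular,

$$|\psi_l|\le20r_{l,1},\qquad|\psi_{l+1}|\le r_l/20 . \tag{17}$$

At $x^*$, the first argument in (15) exceeds the others by more than $r_l/2$. So $\psi_l$ equals that argument at $x^*$, and it is at least that argument everywhere. Hence, on $\operatorname{dom}h$,

$$F(x)-F(x^*)\ge\sum_l\big[4(r_l-\zeta_l)+2(s_l-r_l)\big]=2\sum_l\big[(r_l-\zeta_l)+(s_l-\zeta_l)\big]\ge\|x-x^*\|_1 .$$

The last step uses that $s_l$ is the sum of the nonnegative coordinates of $z_l$. The bound on $\|x^*\|$ is immediate.

(iii) Since $\zeta_l\le r_l/2$, (17) shows that the second argument of $\psi_l$ exceeds the first by more than $r_l/2$. The first can be deleted, so the value and gradient of $\psi_l$ at $x$ depend only on $x$ and $c_l$.

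If $s_l\le r_l/4$, only the third argument remains, and the value and gradient are those of $-40s_l$. If $s_l\ge60Jr_l$, only the fourth remains, and by (14) they are those of $\Lambda_{l,J+1}(s_l)$. Neither expression involves $c_l$. The claim follows from (15)–(16).

(iv) Mark the quantities belonging to $f^l$ by a tilde. Let $i<l$. By (17), and since $M_\tau$ is $1$-Lipschitz in each argument, $|\psi_{i+1}-\tilde\psi_{i+1}|\le20r_{l,1}$. Therefore

$$\|\mu_i-\tilde\mu_i\|\le40r_{l,1}/r_i\le40\cdot400^{-(l-i)} .$$

By the proof of (iii), the gradient blocks beyond $l$ vanish at $x$. So $\|\nabla\psi_{i+1}\|\le40\sqrt{l-i}$ and $\|\nabla\psi_l\|\le40$. Subtracting the two recursions (16) yields

$$\|\nabla f(x)-\nabla f^l(x)\|\le40+\sum_{k\ge1}40\cdot400^{-k}\,(41+40\sqrt k)\le50 .\qquad\square$$

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $100\le b\le\kappa$ and $K\ge e^{15}$. There is a polyhedral function $h$, in dimension polynomial in $\kappa$ and $\ln K$, such that every randomized algorithm making at most*

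$$c\,\kappa^2b^2\ln\Big(1+\frac{\ln K}{b^2}\Big)$$

*calls in $\operatorname{dom}h$ misses $X^*$ with probability at least $1/2$ on some instance of (1)–(3) with these parameters. The instance has a unique minimizer and an unbiased oracle. With exact gradients, the same statement holds without the factor $\kappa^2$.*

*Proof.* Choose

$$D=\Big\lfloor\min\Big\{\frac{b^2}{3200},\frac{\ln K}{15}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\sqrt{\frac{\ln K}{15D}}\Big\rfloor,\qquad q=\frac{5000}{\kappa^2}.$$

At each call, draw an independent Bernoulli variable $\beta$ with mean $q$ and return

$$g=\nabla f^{l(x)}(x)+\frac\beta q\big(\nabla f(x)-\nabla f^{l(x)}(x)\big).$$

This oracle is unbiased. By Lemma 7, $\mathbb E\|g\|^2\le1600D+2500/q\le\kappa^2$, and the other requirements on the instance also hold. For exact gradients take $q=1$ instead.

Put $w=\max\{D,\ D\log_3J-2\}$, $T=\lfloor w/(4q)\rfloor$ and $Q=8(T+1)$. Draw all $j_l$ and $a_l$ independently and uniformly. We show that an algorithm making $T$ calls outputs $x^*$ with probability less than $1/2$. We may condition on its internal randomness.

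Consider an auxiliary game in which $c_1,\dots,c_k$ have been disclosed, starting with $k=0$. Queries are answered as follows.

- If $l(x)\le k$ or $k=D$, return the true answer. By Lemma 7(iii), it depends only on disclosed data and on $\beta$.
- Otherwise, act as though level $k+1$ were not reached. If $\beta=0$, return $\nabla f^{k+1}(x)$. If $\beta=1$, make a *comparison*: reveal whether $s_{k+1}$ is below, inside or above $I_{k+1,j_{k+1}}$. If it is inside, also disclose $c_{k+1}$. Compute the answer from the formulas in the proof of Lemma 7(iii), and increase $k$ if a disclosure was made.

Call a query, or the final output, *lucky* if it reaches the first undisclosed level. The game and the true interaction agree up to the first lucky point. In the game, $a_{k+1}$ is uniform given the transcript. A point of $\Delta_{k+1}$ gives weight greater than $1/2$ to at most one vertex. Hence a lucky point occurs with probability at most $(T+1)/Q=1/8$. Without one, the output can equal $x^*$ only if all $D$ levels have been disclosed.

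The expected number of comparisons is at most $qT\le w/4$. So the probability of making at least $w$ of them is at most $1/4$.

It remains to bound the probability of disclosing all levels with fewer than $w$ comparisons. This is impossible if $w=D$. Otherwise, fix all $a_l$ and all the Bernoulli variables. Since the windows are disjoint, the sequence of comparison outcomes determines the transcript, including every disclosed $j_l$. Each comparison has three outcomes, so at most $3^w$ of the $J^D$ vectors $(j_1,\dots,j_D)$ can be fully disclosed. The probability is at most $3^w/J^D=1/9$.

The average success probability is thus at most $1/8+1/4+1/9<1/2$, and the same bound holds for some fixed instance. Finally,

$$w\ge\frac D4(1+\log_3J)\ge c'\,b^2\ln\Big(1+\frac{\ln K}{b^2}\Big)$$

for an absolute constant $c'>0$. To see the last inequality, suppose first that the minimum defining $D$ is its second term. Then $D\ge\ln K/30$, while $b^2\ln(1+\ln K/b^2)\le\ln K$. Otherwise $D\ge b^2/6400$ and $J\ge\max\{1,\sqrt{\ln K}/b\}$. Since $T=\lfloor w/(4q)\rfloor$, both statements follow. □

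**Corollary 9.** *Let $100\le b\le\kappa$ and $K\ge e^{15}$. Consider all instances of (1)–(3) with these parameters, in all dimensions. The least number of oracle calls that guarantees an exact minimizer with probability $3/4$ has the order (4). In particular, it is $\Theta(\kappa^2\ln K)$ when $\ln K\le b^2$, and $\Theta(\kappa^2b^2\ln\ln K)$ when $\ln K\ge b^3$.*

*Proof.* Combine Theorems 5 and 8. □

Since the lower bound uses an unbiased oracle, a persistent bias of up to $\sigma/4$ changes the worst-case complexity of exact termination by at most a constant factor. Some questions remain. For exact gradients our bounds agree in their dependence on $K$ but differ by the factor $\kappa^2$. Our distance test needs the bias to be well below $\sigma$, whereas linear convergence is known to survive any error level below $\sigma$ in related methods [12, 14]. It would also be useful to know whether scales can be skipped when only an active manifold is to be identified, as in [10].
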